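\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathsf E}
\newcommand{\MI}{\mathsf I}
\newcommand{\Y}{\mathbf Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Degrees of Freedom of Oversampled Phase Noise Channels with Phase-Dependent Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oversampled phase noise channel is considered in which the noise intensity $\sigma(\theta)$ depends on the current phase. Pulses are rectangular, amplitude fading is neglected, $\sigma$ is periodic and bounded away from zero and infinity, and the receiver takes $\lfloor P^\alpha\rfloor$ samples per symbol at power $P$. Constant $\sigma$ gives the Wiener model, whose pre-log Barletta and Rini showed to saturate at $3/4$. We prove that, for $\alpha\ge1/2$, the pre-log is $3/4$ if and only if $\sigma$ lies in every Sobolev space $H^s$ with $s<1$. When the local smoothness exponents of $\sigma$ exist as limits, we find the exact pre-log for every $\alpha>0$. In particular, there is a diffusion that stays arbitrarily close to a Wiener process at all times and has pre-log one for every $\alpha>0$.
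\end{abstract}

\section{Introduction}

The Wiener model of phase noise assumes that an oscillator is equally sensitive to noise at every point of its cycle. In oscillator theory this sensitivity is a periodic function of the phase~\cite{HL,DMR}, and the Wiener process describes the behavior averaged over many cycles. A receiver whose sampling rate grows with the transmit power $P$, however, examines the phase on ever shorter time scales.

For the Wiener model with rectangular pulses, Barletta and Rini~\cite{BR17} showed that phase modulation contributes at most $1/4$ to the pre-log, however fast the receiver samples. They related this limit to the difficulty of predicting the phase from noisy observations, and asked whether it is inherent or a product of the modeling assumptions. We examine the assumption of constant sensitivity. The limit survives when the sensitivity is smooth and positive, but one discontinuity breaks it. An arbitrarily small continuous perturbation can even restore the pre-log of the coherent channel, while the prediction error keeps its order of magnitude.

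\subsubsection*{State of the Art}
Three lines of work are relevant: (i) capacity under Wiener phase noise, (ii) oscillator models, and (iii) estimation in irregular statistical models.

For \emph{Wiener phase noise} with one sample per symbol the pre-log is $1/2$~\cite{Lap}. Ghozlan and Kramer~\cite{GK14} achieved $3/4$ with about $\sqrt P$ samples per symbol. Converses were given in~\cite{BK15a} for at most $\sqrt P$ samples and in~\cite{BR17} beyond that rate. The later work~\cite{BR20} lets the noise variance scale with $P$, and~\cite{GK17,BK15b} give achievable rates that account for the fading caused by the receive filter. In all these oversampled models, rotating the phase leaves its dynamics unchanged.

\emph{Oscillator models} with phase-dependent sensitivity were developed by Hajimiri and Lee~\cite{HL} and by Demir, Mehrotra and Roychowdhury~\cite{DMR}. We know of no capacity analysis of the corresponding oversampled channel.

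In \emph{statistics}, it is classical that singularities of a density allow its location to be estimated faster than at the usual rate~\cite{IH}. This is the principle behind our inner bound. The closest result for diffusions is that of Brutsche and Rohde~\cite{BrR}, who locate a jump of a two-valued diffusion coefficient to order $1/n$ from $n$ noiseless samples. Smooth parametric coefficients under measurement noise are treated in~\cite{GJ}. Here roughness and measurement noise are present together.

\subsubsection*{Contribution}
We replace the constant $\sigma$ of~\cite{BR17} by a periodic \emph{profile} $\sigma(\theta)$, bounded away from zero and infinity, and allow a bounded drift. The other assumptions of~\cite{BR17} are kept, and the oversampling factor is $\lfloor P^\alpha\rfloor$ with $\alpha>0$.

\smallskip\noindent
$\bullet$ \textbf{Sec.~\ref{sec:outer} -- Outer bound:}
For every profile, the generalized degrees of freedom (GDoF) are bounded in terms of the smoothness $S\in[0,1]$ of $\sigma$ on the arc that the phase visits during one symbol.

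\smallskip\noindent
$\bullet$ \textbf{Sec.~\ref{sec:inner} -- Inner bound:}
A receiver that uses the histogram of the received phases attains this bound for every \emph{regular} profile, meaning one whose local smoothness exponents exist as limits.

\smallskip\noindent
$\bullet$ \textbf{Sec.~\ref{sec:dof} -- Degrees of freedom:}
For regular profiles and $\alpha\ge1/2$ the GDoF equal $1-\E[S]/4$. Every value in $[3/4,1]$ occurs arbitrarily close to the Wiener model. For $\alpha\ge 1/2$ we also characterize, without assuming regularity, the profiles whose GDoF equal $3/4$.

\subsubsection*{Paper Organization}
Sec.~\ref{sec:model} defines the channel and Sec.~\ref{sec:known} collects the facts we use. The two bounds occupy Secs.~\ref{sec:outer} and~\ref{sec:inner}. Sec.~\ref{sec:dof} combines them and gives examples, and Sec.~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

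A \emph{profile} is a $2\pi$-periodic Borel function $\sigma$ with $0<\inf\sigma\le\sup\sigma<\infty$. Put
\begin{equation}
f=1/\sigma,\qquad G(\theta)=\int_0^\theta f,\qquad F=G^{-1},\qquad \Lambda=G(2\pi).
\end{equation}
Both $F$ and $G$ are Lipschitz. Let $b$ be a bounded $\Lambda$-periodic Borel function and $B$ a standard Brownian motion. The phase noise is
\begin{equation}\label{eq:phase}
\Theta_t=F(Z_t),\qquad dZ_t=b(Z_t)\,dt+dB_t,
\end{equation}
where $Z_0\in[0,\Lambda)$ has the stationary law of $Z\bmod\Lambda$. For smooth $\sigma$ and $b(z)=\omega f(F(z))$, this is the Stratonovich oscillator equation
\begin{equation}\label{eq:osc}
d\Theta_t=\omega\,dt+\sigma(\Theta_t)\circ dB_t,
\end{equation}
and \eqref{eq:phase} gives it a meaning for every profile. The known rotation $\omega t$ can be removed from the samples without changing capacity. Neither $\sigma$ nor $b$ depends on $P$.

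With $L$ samples per symbol, symbol $m$ produces the vector $\Y_m$ with entries
\begin{equation}\label{eq:channel}
Y_{m,l}=L^{-1/2}X_m\,e^{j\Theta_{m-1+t_l}}+W_{m,l},\qquad t_l=\frac{l-1/2}{L},\quad l=1,\dots,L.
\end{equation}
The $W_{m,l}$ are i.i.d.\ $\mathcal{CN}(0,2)$, the processes $X,\Theta,W$ are independent, and $\E|X_m|^2\le P$. For constant $\sigma$ and $b=0$ this is the channel of~\cite{BR17}, with the input rescaled by $\sqrt L$. The capacity is
\begin{equation}
\mathcal C(P,L)=\limsup_{M\to\infty}\frac1M\sup\MI(X^M;\Y^M).
\end{equation}
Let $\overline D(\alpha)$ and $\underline D(\alpha)$ be the upper and lower limits of $\mathcal C(P,\lfloor P^\alpha\rfloor)/\log P$ as $P\to\infty$. When they agree we write $D(\alpha)$. Throughout, $L=\lfloor P^\alpha\rfloor$, $\alpha>0$, and $\beta=\min\{\alpha,1/2\}$.

To measure smoothness, write
\[
\Delta_hu(\theta)=u(\theta+h)-u(\theta),\qquad A_hu(\theta)=\frac1h\int_\theta^{\theta+h}u .
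\]
Intervals are compact and have positive length. We write $\|\cdot\|_I$ for the norm of $L^2(I)$ and $\|\cdot\|$ for the $L^2$ norm over one period. The interval $I^\gamma$ is $I$ extended by $\gamma$ at each end, or shortened if $\gamma<0$. The \emph{smoothness exponent} on $I$ is
\begin{equation}\label{eq:s}
s(I)=\liminf_{h\downarrow0}\frac{\log\left(h+\|A_h\Delta_hf\|_I\right)}{\log h}\in[0,1].
\end{equation}
The profile is \emph{regular} if this lower limit is a limit for every $I$. Enlarging $I$ cannot increase $s(I)$. The smallest value is $s_*=s([0,2\pi])$, and every interval of length at least $2\pi$ has this exponent. Finally, define
\begin{equation}\label{eq:d}
R=\{\Theta_t:0\le t\le1\},\qquad S=s(R),\qquad
d(s)=\min\left\{\frac{\beta}{2s},\ \frac{1-s+s\beta}{2}\right\},
\end{equation}
with $d(0)=1/2$. The function $d$ is continuous and nonincreasing, and $d(1)=\beta/2$. For $\alpha\ge1/2$ it equals $(2-s)/4$.

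Logarithms are natural. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may depend on fixed parameters but not on $P$ or on the shift $h$.

\section{Known Results}
\label{sec:known}

\begin{thm}{\bf GDoF of the Wiener model \cite{GK14,BK15a,BR17}.}\label{th:known}
If $\sigma$ is constant and $b=0$, then $D(\alpha)=(1+\beta)/2$.
\end{thm}

Our proofs do not use Th.~\ref{th:known}. They use the following standard facts. Call the law of \eqref{eq:phase} with $b=0$ and $Z_0$ uniform the \emph{reference law}. Under it, $Z_t\bmod\Lambda$ is uniform and $\Theta_t\bmod2\pi$ has density $f/\Lambda$.

\begin{itemize}
\item[(F1)] On a bounded time interval, the law of $Z$ has a density with respect to the reference law, by Girsanov's theorem \cite[Ch.~VIII]{RY}. This density does not depend on $P$. Hence events whose reference probability tends to zero also have vanishing probability under \eqref{eq:phase}.
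\item[(F2)] Under the reference law, let $U$ be adapted, with $U_0=0$ and bounded derivative. The divergence of the law of $Z+U$ on $[0,1]$ from that of $Z$ is at most $\frac12\E\int_0^1\dot U_t^2dt$, by Girsanov's theorem and data processing.
\item[(F3)] Brownian local time at time $1$ is almost surely continuous in the level, and positive in the interior of the range. Positivity follows from the first Ray--Knight theorem \cite[Ch.~XI]{RY} applied at the hitting times of rational levels.
\end{itemize}

Call $I$ \emph{stable} if $s(I^\gamma)\to s(I)$ as $\gamma\to0$ from both sides. For a fixed center, $s$ is monotone in the length, so only countably many lengths are unstable. Thus almost every interval is stable. The minimum and maximum of Brownian motion have a joint density and $F$ is bi-Lipschitz, so by (F1) the range $R$ is almost surely stable.

We also use the identity
\begin{equation}\label{eq:swap}
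A_H\Delta_h=\frac hH\,A_h\Delta_H ,
\end{equation}
which follows by taking an antiderivative, and a standard comparison of moduli of smoothness.

\begin{lem}\label{lem:mod}
Let $I'$ lie in the interior of $I$. If $s=0$ or $0<s<s(I)$, then $\|\Delta_hf\|_{I'}\lesssim|h|^s$.
\end{lem}
\begin{IEEEproof}
Since $f$ is bounded, only $s>0$ and small $h$ need proof. Sum the identity $A_{2h}f-A_hf=\frac12A_h\Delta_hf$ over the scales $h/2,h/4,\dots$ to get $\|f-A_hf\|_I\lesssim h^s$. Then use $\Delta_hf=A_h\Delta_hf+\Delta_h(f-A_hf)$. Negative $h$ follows by translation.
\end{IEEEproof}

\section{Outer Bound}
\label{sec:outer}

\begin{thm}{\bf GDoF outer bound.}\label{th:outer}
For every profile and every $\alpha>0$,
\begin{equation}
\overline D(\alpha)\le\tfrac12+\E[d(S)].
\end{equation}
\end{thm}

As in~\cite{BK15a,BR17}, we reveal phases at symbol boundaries. Given $\Theta_0,\dots,\Theta_M$, which are independent of the input, the channel is memoryless by the Markov property. By stationarity,
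\begin{equation}\label{eq:genie}
\mathcal C(P,L)\le\sup_{\E|X|^2\le P}\MI(X;O),\qquad O=(\Theta_0,\Y_1,\Theta_1).
\end{equation}
We first show that the phase noise can imitate a small rotation of the input.

\begin{lem}\label{lem:hide}
Suppose that $\|\Delta_hf\|\lesssim|h|^s$ for some $s\in[0,1]$. Let $Q_x$ be the law of $O$ given $X=x$ under the reference law, and fix $\eps>0$. The total variation distance between $Q_x$ and $Q_{xe^{jh}}$ tends to zero, uniformly over $|x|\le P^{1/2+\eps}$ and $0<h\le P^{-d(s)-2\eps}$.
\end{lem}
\begin{IEEEproof}
Let $v=\Delta_hG=hA_hf$. Then
\[
F(Z_t+v(\Theta_t))=\Theta_t+h,\qquad |v|\lesssim h,\qquad \|\Delta_yv\|\lesssim h|y|^s .
\]
Put $t_0=0$ and $t_{L+1}=1$. We will construct a perturbation $U$, a function of $Z$, with $U_0=U_1=0$. Let $\mathcal K_1$ be the divergence of the law of $(Z_{t_l}+U_{t_l})_{l=0}^{L+1}$ from that of $(Z_{t_l})_{l=0}^{L+1}$, and let
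\[
\mathcal K_2=\frac{P^{1+2\eps}}L\sum_{l=1}^L\E|U_{t_l}-v(\Theta_{t_l})|^2 .
\]
Consider the law of $O$ when the input is $x$ and the phase is $F(Z+U)$. Its divergence from $Q_x$ is at most $\mathcal K_1$ by data processing. Its divergence from $Q_{xe^{jh}}$ is at most $C\mathcal K_2$, because given $Z$ the two outputs are Gaussian and $F$ is Lipschitz. By Pinsker's inequality it suffices to make $\mathcal K_1$ and $\mathcal K_2$ vanish.

\emph{Case $\alpha\le1/2$.} Take $U_{t_l}=u(Z_{t_l})$ for $1\le l\le L$, where $u$ is Lipschitz and $\Lambda$-periodic, $|u|\lesssim h$ and $1+u'\asymp1$. Write $\delta Z_l,\delta U_l$ for the increments over $[t_l,t_{l+1}]$. The change of variables formula gives
\[
\mathcal K_1=\sum_{l=0}^L\frac{\E[2\,\delta Z_l\,\delta U_l+(\delta U_l)^2]}{2(t_{l+1}-t_l)}-L\,\E\log(1+u'(Z_0)).
\]
The increment $\delta Z_l$ is independent of $Z_{t_l}\bmod\Lambda$. Since the latter is uniform, $\delta Z_l$ is also independent of $Z_{t_{l+1}}\bmod\Lambda$. Hence the cross terms vanish. The terms $l=0,L$ are $O(Lh^2)$, and for the others $\E(\delta U_l)^2\le L^{-1}\E\,u'(Z_0)^2$. Since $\E\,u'(Z_0)=0$, the logarithmic term is $O(L\|u'\|^2)$. Therefore
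\begin{equation}\label{eq:K1}
\mathcal K_1\lesssim L\left(\|u'\|^2+h^2\right).
\end{equation}

If $s>0$ and $d(s)=\alpha/(2s)$, choose $u=v\circ F$. Then $1+u'(z)=f(\theta+h)/f(\theta)$ at $\theta=F(z)$. This gives $\mathcal K_2=0$ and $\mathcal K_1\lesssim Lh^{2s}\to0$.

Otherwise, comparing the two terms in \eqref{eq:d} shows that $\alpha>s(1-\alpha)$, so $d(s)>(1-\alpha)/2$. Hence $h=o(\eta)$ for $\eta=\sqrt{L/P}$. Choose $u=(A_\eta v)\circ F$. By \eqref{eq:swap},
\[
u'=\frac h\eta\left(\frac{A_h\Delta_\eta f}{f}\right)\circ F ,
\]
so $\sup|u'|\to0$ and $\|u'\|\lesssim h\eta^{s-1}$. Also $\|A_\eta v-v\|\lesssim h\eta^s$. Using $L=P\eta^2$,
\[
\mathcal K_1+\mathcal K_2\lesssim P^{1+2\eps}h^2\eta^{2s}\le P^{-2\eps}.
\]

\emph{Case $\alpha>1/2$.} Let $\tau=P^{-1/2}$. Let $w$ vanish on $[0,\tau]$ and at $1$, equal one on $[2\tau,1-\tau]$, and be linear in between. Set
\[
U_t=\frac{w(t)}\tau\int_{t-\tau}^tv(\Theta_{t'})\,dt' ,
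\]
with $U_t=0$ for $t\le\tau$. The density of $(\Theta_0,\Theta_t-\Theta_0)$ at $(\theta,y)$ is at most $Ct^{-1/2}e^{-cy^2/t}$. Hence $\E|v(\Theta_t)-v(\Theta_{t'})|^2\lesssim h^2\tau^s$ whenever $|t-t'|\le\tau$. By (F2), $\mathcal K_1\lesssim h^2(\tau^{s-2}+\tau^{-1})$. Only a fraction $O(\tau)$ of the samples has $w\ne1$, so $\mathcal K_2\lesssim P^{1+2\eps}h^2(\tau^s+\tau)$. Both are $O(P^{-2\eps})$, because $2d(s)=1-s/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th.~\ref{th:outer}]
Fix $\eps>0$. Since $R$ is stable, it can be approximated from outside by intervals with rational endpoints and nearly the same exponent. We can therefore choose intervals $I_1,\dots,I_K$, a number $\gamma>0$, and an index $\nu\in\{0,\dots,K\}$ determined by the phase path, such that $\Pr[\nu=0]\le\eps$ and, on $\{\nu=k\}$ with $k\ge1$,
\[
R\subset I_k,\qquad s(I_k^{2\gamma})\ge S-\eps,\qquad\text{the density in (F1) is at most }C.
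\]

\emph{Localization.} Let $\chi_k(\theta)=(1-\operatorname{dist}(\theta,I_k+2\pi\Z)/\gamma)^+$ and $f_k=\chi_kf+(1-\chi_k)c_k$. Here $c_k\in[\inf f,\sup f]$ is chosen so that $\int_0^{2\pi}f_k=\Lambda$. By Lem.~\ref{lem:mod}, the profile $1/f_k$ satisfies the hypothesis of Lem.~\ref{lem:hide} with $s_k=(s(I_k^{2\gamma})-\eps)^+$. Let $Q^k_x$ be its reference output law. The reference laws of $\Theta$ for $f$ and for $f_k$ agree on paths that stay in $I_k$. So, for every set $\mathcal B$ of outputs,
\begin{equation}\label{eq:dom}
\Pr[\nu=k,\ O\in\mathcal B\mid X=x]\le C\,Q^k_x(\mathcal B).
\end{equation}

\emph{Auxiliary output law.} Cover the disc $|x|\le P^{1/2+\eps}$ by a polar grid with radial step $P^{-\eps}$ and angular step $P^{-d(s_k)-2\eps}$. It has $O(P^{1/2+d(s_k)+4\eps})$ points. A radial step changes the output law by a divergence of at most $P^{-2\eps}$. By Lem.~\ref{lem:hide}, each $x$ in the disc thus has a grid point $\hat x$ with $Q^k_{\hat x}$ within $o(1)$ of $Q^k_x$ in total variation. Let $Q^k$ be the uniform mixture of the laws $Q^k_{\hat x}$ over the grid.

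Let $\mathsf P_x$ be the true law of $O$ given $X=x$. Let $Q^0$ be the mixture of the $\mathsf P_{\hat x}$ over $\hat x\in\Z+j\Z$, with weights proportional to $e^{-|\hat x|^2/P}$. Put
\[
Q=\frac1{K+1}\sum_{k=0}^KQ^k,\qquad \imath(x,o)=\log\frac{d\mathsf P_x}{dQ}(o).
\]
The duality bound~\cite{LM} states that $\MI(X;O)\le\E\,\imath(X,O)$. Note that $\mathcal B_{x,y}=\{o:\imath(x,o)>y\}$ satisfies $Q(\mathcal B_{x,y})\le e^{-y}$.

\emph{Typical values.} For $k\ge1$ let $y_k=(\frac12+d(s_k)+5\eps)\log P$. Then $Q^k_{\hat x}(\mathcal B_{x,y_k})\lesssim P^{-\eps}$ for every grid point $\hat x$. Together with \eqref{eq:dom} and $\Pr[|X|>P^{1/2+\eps}]\le P^{-2\eps}$, this gives, uniformly over input laws,
\begin{equation}\label{eq:typ}
\Pr[\nu\ge1,\ \imath(X,O)>y_\nu]\to0 .
\end{equation}

\emph{Tails.} Let $\hat x$ be the point of $\Z+j\Z$ nearest to $x$. Given $\Theta$, the likelihood ratio of the inputs $x$ and $\hat x$ has second moment $e^{|x-\hat x|^2}$. By the Cauchy--Schwarz inequality,
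\[
\mathsf P_x(\mathcal B_{x,y})^2\lesssim\mathsf P_{\hat x}(\mathcal B_{x,y})\lesssim P\,e^{2|x|^2/P-y}.
\]
Hence $\E(\imath(X,O)-\log P-2|X|^2/P)^+=O(1)$. Use this bound on $\{\nu=0\}$ and on the event in \eqref{eq:typ}, and use $\imath\le y_\nu$ elsewhere. By \eqref{eq:genie},
\[
\overline D(\alpha)\le\tfrac12+\E\,d\big((S-2\eps)^+\big)+6\eps .
\]
Letting $\eps\to0$ completes the proof.
\end{IEEEproof}

\section{Inner Bound}
\label{sec:inner}

Let $p_*$ be the probability that $R$ is longer than $2\pi$. It is positive by Girsanov's theorem.

\begin{thm}{\bf GDoF inner bound.}\label{th:inner}
Let $\alpha>0$.
\begin{itemize}
\item[(a)] For every profile, $\underline D(\alpha)\ge(1+\beta)/2$.
\item[(b)] For every regular profile, $\underline D(\alpha)\ge\frac12+\E[d(S)]$.
\item[(c)] For every profile and $\alpha\ge1/2$, $\overline D(\alpha)\ge\frac34+\frac14p_*(1-s_*)$.
\end{itemize}
\end{thm}

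The phase spends more time where $\sigma$ is small. The histogram of the received phases therefore carries a blurred copy of $f$, rotated by the input phase. Our receiver finds the rotation coarsely by differential detection and then refines it with pairwise tests on the histogram. We borrow block averaging from~\cite{JLMPV}, the passage from tests to estimates from Le Cam and Birg\'e (see~\cite{Birge}), and the martingale method for additive functionals from~\cite{KV}.

\subsection{Amplitude and Coarse Phase}

Use i.i.d.\ inputs $X_m=|X_m|e^{j\Phi_m}$, with $|X_m|$ uniform on $[\sqrt P/2,\sqrt P]$ and $\Phi_m$ uniform and independent of $|X_m|$. Let $X,\Y$ belong to the symbol on $[0,1]$, and let $X^-,\Y^-$ belong to the preceding symbol of the stationary process. The chain rule gives
\begin{equation}\label{eq:chain}
\mathcal C(P,L)\ge\MI(|X|;\Y)+\MI(\Phi;\mathcal Y),\qquad\mathcal Y=(\Y,\Y^-,X^-,|X|).
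\end{equation}
Until Sec.~\ref{sec:rates}, all probabilities refer to the reference law. Put
\[
\lambda=\log P,\quad n=\lceil L/\sqrt P\rceil,\quad N=\lfloor L/n\rfloor,\quad\tau=n/L,\quad\eta=(P\tau)^{-1/2}.
\]
Then $\tau\asymp1/N\asymp P^{-\beta}$, $\eta\asymp P^{-(1-\beta)/2}$ and $\eta\le P^{-1/4}\le\sqrt\tau$. If $n>1$, then also $\sqrt\tau\le2\eta$.

Split the first $Nn$ samples into $N$ blocks of $n$. Block $i$ starts at time $T_i=t_1+(i-1)\tau$. Its sum, divided by $\sqrt n$, is
\begin{equation}\label{eq:block}
\bar Y_i=e^{j(\Phi+\Theta_{T_i})}\left(\sqrt\tau\,|X|\,\Gamma_i+W_i'\right).
\end{equation}
Here $\Gamma_i$ is the block average of $e^{j(\Theta_{t_l}-\Theta_{T_i})}$, and the $W_i'$ are i.i.d.\ $\mathcal{CN}(0,2)$, independent of $(X,\Theta)$. Let $E_i\in(-\pi,\pi]$ be the argument of the term in parentheses.

Call an event \emph{negligible} if its probability decays faster than every power of $P$. Outside a negligible event, all $|W_i'|\le\lambda$, and $Z$ moves by at most $\sqrt\tau\lambda$ in every subinterval of $[-1,2]$ of length $2\tau$. Since $\Gamma_i=1$ when $n=1$, in all cases
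\begin{equation}\label{eq:small}
|E_i|\lesssim\eta\lambda,\qquad 1-|\Gamma_i|^2\lesssim\eta^2\lambda^2 .
\end{equation}
The cross term in $\sum_i|\bar Y_i|^2$ is conditionally Gaussian with variance $O(P)$, and $N\le\sqrt P$. So, outside a negligible event,
\begin{equation}\label{eq:amp}
\sum_i|\bar Y_i|^2=N\tau|X|^2+O(\sqrt P\lambda^2),
\end{equation}
which determines $|X|$ to within $O(\lambda^2)$. Likewise, the differential statistic of~\cite{GK14}, applied to blocks, satisfies
\[
\arg\bar Y_1-\arg\bar Y_N^-+\arg X^-=\Phi+O(\sqrt\tau\lambda)\pmod{2\pi}.
\]
Thus $\mathcal Y$ determines an arc $\mathcal L_0$ of length $\delta=\sqrt\tau\lambda^2$ that contains $\Phi$ outside a negligible event.

\subsection{The Phase Histogram}

Fix $0<\eps<\beta/6$ and define two scales,
\[
r=\eta P^{\eps},\qquad\rho=2\pi\big/\big\lceil P^{-3\eps}/\sqrt\tau\,\big\rceil\asymp\sqrt\tau P^{3\eps}.
\]
Let $\kappa$ be the triangular density on $[-r,r]$, which is $r^{-2}$-Lipschitz. The receiver adds independent dithers of density $\kappa$ to the angles $\arg\bar Y_i$, and calls the results $V_i$. Given $X$, the angles $V_i-\Phi$ have a joint law that does not depend on $\Phi$, and a common $2\pi$-periodic density $q$. All bounds below are uniform in $X$.

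The first lemma says that $q$ inherits the roughness of $f$.

\begin{lem}\label{lem:q}
We have $q\asymp1$ and, uniformly in $y$ and $h$,
\[
\big|\Lambda\Delta_hq(y)-(\kappa*\Delta_hf)(y)\big|\lesssim\frac{\lambda P^{-\eps}}{r}\int_{y-3r}^{y+3r}|\Delta_hf|+P^{-10}.
\]
\end{lem}
\begin{IEEEproof}
Let $E^\theta$ be the value of $E_1$ for a block starting at phase $\theta$. Construct it for all $\theta$ from the same noise $W'$ and the paths $F(G(\theta)+B_t)$. Then
\[
\Lambda q(y)=\int_\R f(\theta)\,\E\,\kappa(y-\theta-E^\theta)\,d\theta .
\]
At a cost of $O(P^{-10})$, we restrict all expectations to the event that $|W'|\le\lambda$ and $\sup_{t\le\tau}|B_t|\le\sqrt\tau\lambda$. On it $|E^\theta|\lesssim\eta\lambda$. This gives $\Lambda q=\kappa*f+O(\lambda P^{-\eps})$, so $q\asymp1$.

The displacements $y_1,y_2$ at time $t$ of the paths started at $\theta$ and $\theta+h$ satisfy
\[
\int_0^{y_1}f(\theta+u)\,du=B_t=\int_0^{y_2}f(\theta+h+u)\,du .
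\]
Hence $|y_1-y_2|\lesssim|\int_0^{y_2}\Delta_hf(\theta+u)\,du|$. At the sampling times of the block $|y_2|\lesssim\eta\lambda$, and the argument function is Lipschitz near $1$. Therefore
\begin{equation}\label{eq:couple}
|E^{\theta+h}-E^\theta|\lesssim\int_{\theta-C\eta\lambda}^{\theta+C\eta\lambda}|\Delta_hf| .
\end{equation}
The difference to be bounded equals
\[
\int\Delta_hf(\theta)\,\E\big[\kappa(y-\theta-E^{\theta+h})-\kappa(y-\theta)\big]d\theta
+\int f(\theta)\,\E\big[\kappa(y-\theta-E^{\theta+h})-\kappa(y-\theta-E^\theta)\big]d\theta .
\]
Both integrands vanish for $|y-\theta|>2r$. By the Lipschitz bound on $\kappa$ and \eqref{eq:couple}, each integral is at most $C\eta\lambda r^{-2}\int_{y-3r}^{y+3r}|\Delta_hf|$ in absolute value.
\end{IEEEproof}

Within one symbol the histogram does not converge to $q$, because the time spent on each part of the circle is random. We remove this randomness by using test functions that are centered on every short arc. A \emph{partition} will mean a partition of the circle into arcs (\emph{cells}) of length $\rho$.

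\begin{lem}\label{lem:conc}
Let $|\psi|\le C$, and suppose that $\int_J\psi q=0$ for every cell $J$ of some partition. Put $a^2=\int_0^{2\pi}\psi^2q$. Given $X$, outside an event that is negligible uniformly in $\psi$,
\[
\Big|\sum_{i=1}^N\psi(V_i-\Phi)\Big|\le\lambda^2(1+N\rho a).
\]
\end{lem}
\begin{IEEEproof}
Write $z_i=Z_{T_i}\bmod\Lambda$ and $\psi_i=\psi(V_i-\Phi)$. Given the past, the pair $(\psi_i,z_{i+1})$ is drawn from a fixed kernel that depends only on $z_i$. Let $v(z)=\E[\psi_1\mid z_1=z]$, which has mean zero.

Let $z^*$ be the image under $G$ of the center of the cell containing $V_1-\Phi$. For every smooth $\Lambda$-periodic $u$, the hypothesis gives $\E[\psi_1u(z^*)]=0$. Outside a negligible event, $z^*$ is within $C\rho$ of $z_1$, and then $|u(z_1)-u(z^*)|^2\le C\rho\int_{z_1-C\rho}^{z_1+C\rho}|u'|^2$. The same quantity is always at most $\Lambda\|u'\|^2$. Since $z_1$ is uniform,
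\[
|\E[v(z_1)u(z_1)]|=\big|\E[\psi_1(u(z_1)-u(z^*))]\big|\lesssim a\rho\|u'\| .
\]
In terms of Fourier coefficients, with $\omega_k=2\pi k/\Lambda$, this says $\sum_{k\ne0}|\hat v_k|^2/\omega_k^2\lesssim a^2\rho^2$.

Define $g$ by $\hat g_0=0$ and $\hat g_k=\hat v_k/(e^{\omega_k^2\tau/2}-1)$. Then $g(z)=\E[(v+g)(z_2)\mid z_1=z]$. From $e^x-1\ge x$ we obtain
\[
\sup|g|\lesssim\|g'\|\lesssim a\rho/\tau\lesssim N\rho a .
\]
The variables
\[
\xi_i=\psi_i+(v+g)(z_{i+1})-(v+g)(z_i)
\]
are martingale differences. With $K_\psi=1+N\rho a$, they satisfy $|\xi_i|\lesssim K_\psi$, and their sum differs from $\sum_i\psi_i$ by $O(K_\psi)$. Since $N\rho^2\ge1$, their stationary second moment is
\[
\E\,\xi_1^2\lesssim a^2+\tau\|g'\|^2\lesssim N\rho^2a^2 .
\]

Now start the chain at an arbitrary point. After $i$ steps, $1\le i\le N$, its density is $O((i\tau)^{-1/2})$, and these bounds sum to $O(N)$. Hence $\sum_{i\le N}\E\,\xi_i^2\lesssim K_\psi^2$ for every starting point. By Doob's inequality, for $C$ large the partial sums leave $[-CK_\psi,CK_\psi]$ within $N$ steps with probability at most $1/2$. Restarting at each exit, and using the bound on $|\xi_i|$, shows that they exceed $2kCK_\psi$ in absolute value with probability at most $2^{-k}$. Take $k=\lfloor c\lambda^2\rfloor$.
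\end{IEEEproof}

Fix an interval $I$, a shift $0<h\le\delta$ and a partition. Let $q_h=q(\cdot+h)$. On each cell $J$ that meets $I$ modulo $2\pi$, define
\begin{equation}\label{eq:psi}
\psi_h=\frac{q_h}q-c_J,\qquad c_J=\frac{\int_Jq_h}{\int_Jq},
\end{equation}
and set $\psi_h=0$ elsewhere. Then $|\psi_h|\lesssim1$, and on every cell
\begin{equation}\label{eq:means}
\int_J\psi_hq=0,\qquad\int_J\psi_hq_h=\int_J\psi_h^2q .
\end{equation}
The strength of this test function is $a_h$, where $a_h^2=\int_0^{2\pi}\psi_h^2q$.

\begin{lem}\label{lem:sep}
Let $0\le s<1$. Suppose that, for $P$ tending to infinity along some sequence, each $0<h\le\delta$ has a scale $H\asymp P^\eps\max\{h,r\}$ such that, uniformly in $h$,
\begin{equation}\label{eq:hyp}
\|A_H\Delta_Hf\|_{I^{-\rho}}\ge H^sP^{-o(1)},\qquad
\|\Delta_uf\|_{I^{3\rho}}\le u^sP^{o(1)}\quad\text{for }u\in\{H,\rho\}.
\end{equation}
Then the partition can be chosen, depending on $h$ and $|X|$, so that
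\[
a_h\ge\min\{h^s,h\eta^{s-1}\}\,P^{-2\eps-o(1)} .
\]
\end{lem}
\begin{IEEEproof}
Note that $H\lesssim\rho P^{-\eps}$. Since $q\asymp1$, we have $|c_J-1|\lesssim\rho^{-1}|\int_J\Delta_hq|$, and so
\begin{equation}\label{eq:two}
a_h\ge c\,\|\Delta_hq\|_I-C\Big(\sum_J\rho^{-1}\Big|\int_J\Delta_hq\Big|^2\Big)^{1/2},
\end{equation}
where the sum runs over the cells that meet $I$. Its average over rotations of the partition is at most $\|A_\rho\Delta_hq\|_{I^\rho}^2$. By \eqref{eq:swap}, Lem.~\ref{lem:q} and \eqref{eq:hyp}, for some rotation the second term in \eqref{eq:two} is at most
\[
C\,\frac h\rho\,\|\Delta_\rho q\|_{I^{2\rho}}\le h\rho^{s-1}P^{o(1)} .
\]

For the first term, averaging does not increase norms, so by \eqref{eq:swap}
\[
\|\Delta_hq\|_I\ge\|A_HA_H\Delta_hq\|_{I^{-\rho}}=\frac hH\,\|A_HA_h\Delta_Hq\|_{I^{-\rho}} .
\]
The convolution kernels of $u\mapsto A_HA_h(\kappa*u)$ and of $A_H$ are supported within $O(H)$ of the origin. They differ in $L^1$ by $O((h+r)/H)=O(P^{-\eps})$. With Lem.~\ref{lem:q}, this gives
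\[
\Lambda\|A_HA_h\Delta_Hq\|_{I^{-\rho}}\ge\|A_H\Delta_Hf\|_{I^{-\rho}}-C\lambda P^{-\eps}\|\Delta_Hf\|_I-CP^{-10}\ge H^sP^{-o(1)} .
\]
So the first term in \eqref{eq:two} is at least $hH^{s-1}P^{-o(1)}$. It dominates the second, because $s<1$ and $\rho/H\gtrsim P^\eps$. Finally, $H\lesssim P^{2\eps}\max\{h,\eta\}$.
\end{IEEEproof}

\subsection{Fine Phase}

\begin{lem}\label{lem:list}
Let $0\le s<1$ and $0<d'<d(s)$. Let $\eps$ be small enough, depending only on $s,d',\beta$, and assume the hypothesis of Lem.~\ref{lem:sep}. From $\mathcal Y$ and the dithers one can compute a set $\mathcal L$ of measure at most $4P^{-d'}$ such that, along the same sequence of powers,
\[
\Pr[I\subset\operatorname{int}R,\ \Phi\notin\mathcal L]\to0 .
\]
\end{lem}
\begin{IEEEproof}
Put $h_0=P^{-d'}$. The condition $d'<d(s)$ means that
\[
sd'<\beta/2,\qquad d'-(1-s)(1-\beta)/2<\beta/2 .
\]
So for small $\eps$ we have $\min\{h^s,h\eta^{s-1}\}\ge P^{-\beta/2+6\eps}$ for all $h\ge h_0$. By Lem.~\ref{lem:sep},
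\begin{equation}\label{eq:strong}
a_h\ge\rho\lambda^5\qquad\text{for }h_0\le h\le\delta .
\end{equation}

\emph{Occupation.} Let $\mathcal O$ be the event that every arc of length $\rho$ in $I^{2\rho}$ contains at least $N\rho/\lambda$ of the angles $V_i-\Phi$, modulo $2\pi$. Suppose that $I\subset\operatorname{int}R$. By (F3), for large $P$ the phase spends time at least $c'\rho$ in the middle half of each such arc, where $c'>0$ is random but does not depend on $P$. The intervals $[T_i,T_i+\tau)$ cover $[0,1]$ except for a set of length $O(\tau)=o(\rho)$. Outside a negligible event, a visit to the middle half during $[T_i,T_i+\tau)$ places $V_i-\Phi$ in the arc, because $\sqrt\tau\lambda+r=o(\rho)$. Hence $\Pr[I\subset\operatorname{int}R,\ \mathcal O^c]\to0$.

\emph{Tests.} For $h_0\le h\le\delta$, compare the candidates $\phi$ and $\phi-h$ by declaring $\phi-h$ the winner if
\begin{equation}\label{eq:test}
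\sum_{i=1}^N\psi_h(V_i-\phi)>Na_h^2/\lambda^2 ,
\end{equation}
and $\phi$ otherwise. If $\Phi=\phi$, then Lem.~\ref{lem:conc} and \eqref{eq:strong} bound the sum by $O(Na_h^2/\lambda^3)$ outside a negligible event.

Suppose instead that $\Phi=\phi-h$, so that $V_i-\phi$ has density $q_h$. On each cell $J$ let $\bar\psi=\int_J\psi_hq_h/\int_Jq_h$. Lem.~\ref{lem:conc} applies to $(\psi_h-\bar\psi)(\cdot-h)$ with the cells $J+h$, and with $a\lesssim a_h$. So replacing $\psi_h$ by $\bar\psi$ changes the sum by $O(Na_h^2/\lambda^3)$ outside a negligible event. By \eqref{eq:means}, $\bar\psi\gtrsim\rho^{-1}\int_J\psi_h^2q$ on $J$. On $\mathcal O$ we therefore have $\sum_i\bar\psi(V_i-\phi)\gtrsim Na_h^2/\lambda$, and \eqref{eq:test} holds. In both cases, the event that $\mathcal O$ occurs and the true phase loses is negligible, uniformly in $h$.

\emph{The list.} Compare all pairs of points of $\mathcal L_0$ at distance at least $h_0$. Let $\mathcal L$ consist of the points of $\mathcal L_0$ that lose to a set of measure at most $h_0$. Every compared pair has a loser. Measuring the ordered compared pairs in $\mathcal L\times\mathcal L$ gives
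\[
|\mathcal L|^2-2h_0|\mathcal L|\le2h_0|\mathcal L| ,
\]
so $|\mathcal L|\le4h_0$. By Fubini's theorem and Markov's inequality, the event that $\mathcal O$ occurs and $\Phi$ loses to a set of measure greater than $h_0$ is negligible. So is the event $\Phi\notin\mathcal L_0$.
\end{IEEEproof}

\subsection{Information Rates}
\label{sec:rates}

\begin{IEEEproof}[Proof of Th.~\ref{th:inner}]
We return to the law \eqref{eq:phase}. By (F1), the failure probabilities of \eqref{eq:amp}, of $\mathcal L_0$ and of Lem.~\ref{lem:list} still tend to zero. The dithers are independent of everything else, so adding them to $\mathcal Y$ does not change \eqref{eq:chain}.

Suppose that $\mathcal L_0,\dots,\mathcal L_K$ are computed from $\mathcal Y$, with $K$ fixed and $|\mathcal L_k|\le P^{-d_k+o(1)}$, where $d_0=\beta/2$. Suppose also that $\nu\in\{0,\dots,K\}$ is a fixed function of the phase path with $\Pr[\Phi\in\mathcal L_\nu]\to1$. Revealing $\nu$ and the indicator of $\{\Phi\in\mathcal L_\nu\}$ adds at most $\log(2K+2)$ to the mutual information. A distribution on a set of measure $\mu$ has differential entropy at most $\log\mu$. Hence
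\[
\MI(\Phi;\mathcal Y)\ge(\E[d_\nu]-o(1))\log P .
\]
The same argument and \eqref{eq:amp} give $\MI(|X|;\Y)\ge(\frac12-o(1))\log P$. By \eqref{eq:chain},
\begin{equation}\label{eq:rate}
\mathcal C(P,L)\ge\left(\tfrac12+\E[d_\nu]-o(1)\right)\log P .
\end{equation}

(a) Take $\nu=0$.

(b) Fix a small $\gamma>0$. The range $R$ is stable, and there is a countable dense family of stable intervals. So we can choose stable intervals $I_1,\dots,I_K$ and an index $\nu$ with $\Pr[\nu=0]\le\gamma$, such that $I_\nu\subset\operatorname{int}R$ and $s(I_\nu)\le S+\gamma$ whenever $\nu\ge1$. Put $d_k=d(s(I_k))-\gamma$.

If $s(I_k)=1$, take $\mathcal L_k=\mathcal L_0$. Otherwise, \eqref{eq:hyp} holds for $I_k$ with $s=s(I_k)$ as $P\to\infty$. Indeed, $H$ and $\rho$ lie between two fixed negative powers of $P$. Regularity on a slightly shorter fixed interval gives the first inequality, and Lem.~\ref{lem:mod} on a slightly longer one gives the second. By stability, the exponents of both intervals can be taken arbitrarily close to $s$. Lem.~\ref{lem:list} now supplies $\mathcal L_k$. Apply \eqref{eq:rate} and let $\gamma\to0$.

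(c) By (a) we may assume $s_*<1$. Fix $\gamma>0$ and $1/4<d'<d(s_*)$, and take $\eps$ as in Lem.~\ref{lem:list}. Choose $I_1,\dots,I_K$ longer than $2\pi$ and an index $\nu$ with $\Pr[\nu\ge1]\ge p_*-\gamma$, such that $I_\nu\subset\operatorname{int}R$ whenever $\nu\ge1$.

Since $\alpha\ge1/2$, we have $\delta\le r$ for large $P$. So \eqref{eq:hyp} involves only one scale $H\asymp P^{-1/4+2\eps}$, whatever $h$ is. Take $H_i\to0$ attaining the lower limit \eqref{eq:s} on $[0,2\pi]$, and define $P_i$ by $P_i^{-1/4+2\eps}=H_i$. By periodicity and Lem.~\ref{lem:mod}, \eqref{eq:hyp} holds along $(P_i)$ for every $I_k$, with $s=s_*$. Thus \eqref{eq:rate} holds along $(P_i)$ with $d_k=d'$ for $k\ge1$. Let $\gamma\to0$ and $d'\to d(s_*)=\frac14+\frac14(1-s_*)$.
\end{IEEEproof}

\section{Degrees of Freedom Analysis}
\label{sec:dof}

\begin{thm}{\bf GDoF with phase-dependent diffusion.}\label{th:main}
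For every regular profile and every $\alpha>0$, with $\beta=\min\{\alpha,1/2\}$,
\begin{equation}\label{eq:main}
D(\alpha)=\frac12+\E\min\left\{\frac\beta{2S},\ \frac{1-S+S\beta}2\right\},
\end{equation}
which equals $1-\E[S]/4$ for $\alpha\ge1/2$. For an arbitrary profile and $\alpha\ge1/2$,
\begin{equation}\label{eq:all}
\frac34+\frac{p_*(1-s_*)}4\le\overline D(\alpha)\le\frac34+\frac{1-s_*}4 ,
\end{equation}
and $D(\alpha)=3/4$ if and only if $\sigma$ lies in the periodic Sobolev space $H^s$ for every $s<1$.
\end{thm}
\begin{IEEEproof}
Both displays follow from Ths.~\ref{th:outer} and~\ref{th:inner} and from $S\ge s_*$. Since $p_*>0$ and $\underline D(\alpha)\ge3/4$, we have $D(\alpha)=3/4$ exactly when $s_*=1$. By \eqref{eq:s} and Lem.~\ref{lem:mod}, this means that $\|\Delta_hf\|\lesssim|h|^s$ for every $s<1$. As $|\Delta_h\sigma|\asymp|\Delta_hf|$, that is the stated Sobolev condition.
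\end{IEEEproof}

For the oscillator \eqref{eq:osc} with $\omega>0$ we have $Z_1-Z_0\ge\omega\inf f+B_1$. Hence $p_*\to1$ as $\omega\to\infty$, and the two sides of \eqref{eq:all} nearly coincide when a symbol lasts many cycles.

\begin{cor}{\bf Jumps.}\label{cor:jump}
Let the profile be piecewise Lipschitz, with finitely many jumps per period. Let $p$ be the probability that the phase meets a jump during one symbol. For $\alpha>0$,
\[
D(\alpha)=\frac12+(1-p)\,\frac\beta2+p\min\Big\{\beta,\frac{1+\beta}4\Big\}.
\]
For $\alpha\ge1/2$ this is $3/4+p/8$. A Lipschitz profile has the GDoF of Th.~\ref{th:known}.
\end{cor}
\begin{IEEEproof}
Up to a uniform error $O(h)$, the function $A_h\Delta_hf$ consists of one triangle of fixed height and width $2h$ immediately to the left of each jump. So the profile is regular. Almost surely no endpoint of $R$ is a jump. Then $S=1/2$ if $R$ contains a jump, and $S=1$ otherwise.
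\end{IEEEproof}

\begin{cor}{\bf Small perturbations of the Wiener model.}\label{cor:lac}
Let $\sigma_0>0$, $0<\epsilon\le1/2$, $s\in[0,1]$ and $b=0$. Define a continuous profile by
\begin{equation}\label{eq:lac}
\frac1{\sigma(\theta)}=\frac1{\sigma_0}\Big(1+\epsilon\sum_{k\ge1}\frac{\cos(2^k\theta)}{k^2\,2^{ks}}\Big).
\end{equation}
Then $\sigma_0Z$ is Wiener phase noise, $|\Theta_t-\sigma_0Z_t|\le\epsilon$ for all $t$, and $D(\alpha)=\frac12+d(s)$ for every $\alpha>0$. In particular, $s=0$ gives $D(\alpha)=1$ for every $\alpha>0$.
\end{cor}
\begin{IEEEproof}
Integrating \eqref{eq:lac} gives $\sigma_0\Lambda=2\pi$ and $|\sigma_0G(\theta)-\theta|\le\epsilon$, which proves the first two claims.

The operator $A_h\Delta_h$ multiplies $e^{\pm j2^k\theta}$ by a factor of modulus $4\sin^2(x/2)/x\le2x^s$, where $x=2^kh$. Hence $\|A_h\Delta_hf\|_I\lesssim h^s$. For the lower bound, choose $k$ with $1\le2^kh<2$. Integrate $A_h\Delta_hf$ against $\chi(\theta)e^{-j2^k\theta}$, where $\chi$ is smooth, supported in $I$, and has integral one. The frequency $2^k$ contributes at least $ck^{-2}2^{-ks}$ in modulus. All other frequencies are at distance at least $2^{k-1}$ from it, and together contribute $O(2^{-2k})$. So $\|A_h\Delta_hf\|_I\gtrsim h^s/\log^2(1/h)$ for small $h$. The profile is therefore regular, with $s(I)=s$ for every $I$, and Th.~\ref{th:main} applies.
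\end{IEEEproof}

\begin{figure}
\centering
\begin{tikzpicture}[x=7cm,y=6cm,>=latex]
\draw[->] (0,0.45) -- (0,1.1) node[left] {$D(\alpha)$};
\draw[->] (0,0.45) -- (1,0.45) node[below] {$\alpha$};
\draw[dashed] (0.5,0.45) node[below] {$1/2$} -- (0.5,0.875);
\draw[dashed] (0.3333,0.45) node[below] {$1/3$} -- (0.3333,0.8333);
\draw[thick,blue] (0,0.5) -- (0.5,0.75) -- (0.9,0.75) node[right] {$s=1$ and Wiener};
\draw[thick,red] (0,0.5) -- (0.3333,0.8333) -- (0.5,0.875) -- (0.9,0.875) node[right] {$s=1/2$};
\draw[thick] (0,1) -- (0.9,1) node[right] {$s=0$};
\node[left] at (0,0.5) {$1/2$};
\node[left] at (0,0.75) {$3/4$};
\node[left] at (0,0.875) {$7/8$};
\node[left] at (0,1) {$1$};
\end{tikzpicture}
\caption{GDoF for $\alpha>0$ and three of the profiles in Cor.~\ref{cor:lac}.}
\label{fig:gdof}
\end{figure}

Fig.~\ref{fig:gdof} illustrates Cor.~\ref{cor:lac}. For $0<s<1$ there are three regimes. Up to $\alpha=s/(1+s)$, only the number of samples limits the phase resolution. Between this value and $1/2$, the additive noise blurs the profile. Beyond $1/2$, further samples do not raise the pre-log.

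\subsubsection*{Discussion}
The gain does not come from a phase that is easier to track. Let $b=0$ and $\alpha\ge1/2$, and send the known input $\sqrt P$. For every profile, any estimate of $\Theta_t$ from the samples up to time $t\ge1$ errs by at least $cP^{-1/4}$ with probability at least $c$. To see this, let $U$ be the ramp that rises from $0$ to $P^{-1/4}$ during $[t-P^{-1/2},t]$. On $[0,t]$, the law $\mu'$ of $(Z+U,\Y)$ has bounded divergence from the law $\mu$ of $(Z,\Y)$: the path contributes $1/2$ and the samples contribute $O(1)$. Let $\mathcal A$ be the set of pairs on which the estimate is accurate to $cP^{-1/4}$. For small $c$ it cannot contain both $(Z,\Y)$ and $(Z+U,\Y)$, so $\mu'(\mathcal A)\le\mu(\mathcal A^c)$. Bounded divergence then keeps $\mu(\mathcal A^c)$ away from zero.

In the Wiener model, a rotation of the input is equivalent to a change of the initial phase. This symmetry is what turns the tracking error into a capacity bound in~\cite{BR17}. A nonconstant profile breaks the symmetry and provides an absolute phase reference throughout the symbol. By Th.~\ref{th:main}, for $\alpha\ge1/2$ this reference raises $\overline D(\alpha)$ exactly when $s_*<1$.

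These are statements about pre-logs for a fixed profile. We have not estimated the power at which the gain appears, and we do not claim that a physical oscillator has the profile \eqref{eq:lac}.

\section{Conclusion}
\label{sec:concl}

For rectangular pulses and no amplitude fading, we have determined the GDoF of the oversampled phase noise channel for every regular profile bounded away from zero and infinity. For $\alpha\ge1/2$, the value $3/4$ of the Wiener model extends precisely to the profiles that lie in $H^s$ for all $s<1$. No bound below one holds uniformly near the Wiener model, for any $\alpha>0$. Profiles with zeros, and the exact upper and lower GDoF of profiles that are not regular, are not settled here.

\end{document}
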